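# The Quadratic Shortest Path Problem: A Short Proof of Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Quadratic Shortest Path Problem (QSPP), in which a path pays for its arcs and for its pairs of arcs. Rostami et al. proved that, unless P = NP, the problem has no polynomial-time approximation algorithm, even when only adjacent arcs interact. We give a short proof of this theorem by a reduction from Hamiltonian Path that uses no gadgets. The network is a complete bipartite digraph, and a single rule defines the quadratic costs. We also give short proofs of their other two hardness results, where non-adjacent arcs may interact: on series-parallel graphs, the QSPP cannot be approximated unless P = NP, and the convex QSPP is APX-hard.

*Keywords:* Shortest path problem, Quadratic 0–1 optimization, Inapproximability, Hamiltonian path.

## 1. Introduction

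A shortest path between two nodes of a directed graph with non-negative arc costs can be found in polynomial time. The QSPP adds a non-negative cost for each pair of arcs on the path. In the Adjacent QSPP (AQSPP), this cost arises only when one arc ends where the other begins. Rostami et al. [11, Theorem 3.4] showed that even the AQSPP cannot be approximated unless P = NP. This contains their theorem on the general QSPP [11, Theorem 3.1], and the purpose of this paper is to simplify its proof.

### 1.1. Applications and Related Work

Quadratic costs model the variance of a random travel time [13], and costs on adjacent arcs model reloading between carriers [1].

Rostami et al. derive the inapproximability of the general QSPP from the Path with Forbidden Pairs Problem. For the AQSPP they start from 3SAT. Their graph has two chains of nodes for each variable and seven routes for each clause, which cross the chains at dedicated nodes.

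Hu and Sotirov [8, Theorem 3.4] found a shorter reduction, the simplest earlier one that we know. It starts from the problem of finding two arc-disjoint paths in a digraph, makes two copies of the input, and lets them share a new node on each arc. The hardness comes from the theorem of Fortune, Hopcroft and Wyllie [5], whose proof needs an intricate switch gadget.

The theorem also follows from earlier results on forbidden transitions. Szeider [14] showed that finding a path which avoids prescribed pairs of consecutive edges is NP-hard. Eppstein [4, Theorem 4] showed the same for directed paths with alternating arc labels, using variable and clause gadgets.

Our proof borrows two classical ideas. The first is to describe a tour by assigning nodes to positions, as in the Quadratic Assignment Problem (QAP) [9]. The second is to obtain an approximation gap from Hamiltonicity, as Sahni and Gonzalez [12] did for the Traveling Salesman Problem. The closest construction is the reduction from the QAP to the general QSPP in [8, Theorem 3.1]. It represents positions by a chain of parallel arcs, and it needs costs on non-adjacent arcs to keep an object from occupying two positions.

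### 1.2. Main Contributions

We represent both the positions and the objects by nodes. A path visits no node twice, so no costs are needed to prevent repetitions. The remaining conditions are local: the position must advance by one, and successive objects must be neighbors in the input graph. One cost rule expresses both, and the zero-cost paths are then in bijection with the Hamiltonian paths of the input. We are not aware of an earlier appearance of this reduction.

The only external fact in the proof is the textbook NP-completeness of Hamiltonian Path. No result on disjoint paths, forbidden pairs or forbidden transitions is used. Table 1 compares the constructions.

| Proof | Starting problem | Network |
|---|---|---|
| Rostami et al. [11] | 3SAT | variable chains crossed by clause routes |
| via Eppstein [4] | 3SAT | variable and clause gadgets sharing nodes |
| Hu and Sotirov [8] | two arc-disjoint paths [5] | two linked copies of the input sharing a node per arc |
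| Theorem 3.1 | Hamiltonian Path | complete bipartite digraph |

Table 1: Reductions that yield the inapproximability of the AQSPP unless P = NP.

The main proof is in Section 3.1. Sections 3.2 and 3.3 cover the remaining hardness results of [11]. We do not revisit the algorithms of that paper.

## 2. Problem Formulation

An instance consists of a loopless digraph $G=(V,A)$ with $n$ nodes, distinct nodes $s$ and $t$, a cost vector $c$, and a symmetric cost matrix $Q=(q_{ab})_{a,b\in A}$. All costs are non-negative rationals. As in [11], the problem is

$$
\text{QSPP:}\qquad z^*=\min\{\,f(x)=x^\top Qx+c^\top x \;:\; x\in\{0,1\}^A \text{ is an } s\text{–}t \text{ flow of value one}\,\}.
$$

Two arcs are *adjacent* if they have the form $(u,v)$ and $(v,w)$ with $u\ne w$. In the *AQSPP*, $q_{ab}=0$ unless $a$ and $b$ are adjacent. In the *convex QSPP*, $Q$ is positive semidefinite.

A *path* never repeats a node, and we identify it with its incidence vector. Every feasible $x$ contains an $s$–$t$ path $P$. Otherwise, the set of nodes reachable from $s$ along selected arcs would have net outflow one, although no selected arc leaves it. Since costs are non-negative, $f(P)\le f(x)$. Thus $z^*$ is the minimum cost of an $s$–$t$ path.

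An *approximation algorithm* runs in polynomial time and, on each feasible instance, returns a solution of cost at most $\alpha z^*$. The finite ratio $\alpha\geq 1$ may depend arbitrarily on the instance. Such an algorithm returns a solution of cost zero exactly when $z^*=0$. To exclude it, assuming P ≠ NP, it therefore suffices to show that detecting a zero-cost $s$–$t$ path in a feasible instance is NP-hard.

## 3. Complexity Results

### 3.1. The Adjacent QSPP

We use the following NP-complete problem [6, Problem GT39].

> *Hamiltonian Path*
> Given an undirected graph $D=(U,E)$ with $k\geq 1$ nodes, decide whether $D$ has a path through all $k$ nodes.

**Theorem 3.1.** *Unless P = NP, the AQSPP has no approximation algorithm, even if $G$ is a complete bipartite digraph, $c=0$, and $Q$ is a 0–1 matrix.*

*Proof.* Given $D=(U,E)$, take a set of new nodes $T=\{0,1,\dots,k\}$. Let $H$ be the disjoint union of $D$ and the undirected path $(0,1,\dots,k)$.

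Let $G$ have node set $T\cup U$ and all arcs between $T$ and $U$, in both directions. Put $s=0$, $t=k$ and $c=0$. For adjacent arcs $a=(u,v)$ and $b=(v,w)$, put

$$
q_{ab}=q_{ba}=\begin{cases}0&\text{if } \{u,w\} \text{ is an edge of } H,\\ 1&\text{otherwise.}\end{cases}
$$

All other entries of $Q$ are zero. This is a feasible AQSPP instance with $2k+1$ nodes, constructed in polynomial time.

The $s$–$t$ paths of $G$ are the sequences of distinct nodes

$$
P=(i_0,u_1,i_1,u_2,\dots,u_r,i_r),\qquad i_j\in T,\quad u_j\in U,\quad i_0=0,\quad i_r=k.
$$

Two arcs of $P$ are adjacent exactly when they are consecutive. Hence $f(P)=0$ if and only if all nodes two steps apart on $P$ are neighbors in $H$, that is, if and only if

$$
(i_0,i_1,\dots,i_r)\quad\text{and}\quad(u_1,\dots,u_r)\quad\text{are both paths of } H.
$$

The only path of $H$ from $0$ to $k$ is $(0,1,\dots,k)$, which forces $r=k$. So the zero-cost $s$–$t$ paths are precisely the sequences $(0,u_1,1,\dots,u_k,k)$ for which $(u_1,\dots,u_k)$ is a Hamiltonian path of $D$. An approximation algorithm would therefore decide Hamiltonian Path. □

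For example, let $D$ be the path $(u,v,w)$. Then $(0,u,1,v,2,w,3)$ costs nothing. The path $(0,u,1,v,3)$ pays for the non-edge $\{1,3\}$ of $H$, and $(0,u,1,w,2,v,3)$ pays for the non-edge $\{u,w\}$.

Declaring the pairs with $q_{ab}=1$ forbidden recovers a further observation of [11]: the Path with Forbidden Pairs Problem is NP-complete even when all forbidden pairs consist of adjacent arcs.

Hardness also persists when the optimum is positive and no cycle has cost zero. The latter is a standing assumption in [8].

**Corollary 3.2.** *Let $p$ be a fixed polynomial with non-negative integer coefficients, and let costs be encoded in binary. Unless P = NP, the AQSPP cannot be approximated within $2^{p(n)}$, even if every linear cost equals one.*

*Proof.* In the instance above, set every linear cost to one and multiply $Q$ by $M=n2^{p(n)}$, a number of polynomial length. If $D$ has a Hamiltonian path, then $z^*\le 2k<n$, so the algorithm returns a solution of cost less than $M$. Otherwise, every solution costs at least $M$. □

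### 3.2. The General QSPP

Theorem 3.1 already settles the general QSPP. Rostami et al. also state inapproximability on series-parallel graphs, and hence on acyclic graphs. This follows by specializing the chain construction of [8, Theorem 3.1], and we include the argument for completeness.

Like [11], we allow parallel arcs here and in Section 3.3. They can be removed by subdividing each arc and assigning all its costs to its first half.

**Theorem 3.3.** *Unless P = NP, the QSPP has no approximation algorithm on series-parallel graphs.*

*Proof.* Given $D=(U,E)$ with $k$ nodes, let $G$ have nodes $0,\dots,k$ and an arc $a_{iu}$ from $i-1$ to $i$ for every $i\in\{1,\dots,k\}$ and $u\in U$. Put $s=0$, $t=k$ and $c=0$. For $i<j$, set both entries of $Q$ for the pair $a_{iu},a_{jv}$ to one if $u=v$, or if $j=i+1$ and $\{u,v\}\notin E$. All other entries are zero.

An $s$–$t$ path selects an arbitrary sequence $(u_1,\dots,u_k)\in U^k$. It costs zero exactly when this sequence is a Hamiltonian path of $D$. □

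### 3.3. The Convex QSPP

The proof of APX-hardness in [11, Theorem 3.2] starts from independent sets in graphs of maximum degree three. It requires an eigenvalue estimate and a procedure that repairs non-independent sets. Both steps can be avoided by starting from the following APX-hard problem [10, 7]; see also [2].

> *Maximum Cut*
> Given an undirected graph $D=(U,E)$, find a set $S\subseteq U$ that maximizes the number of edges with exactly one end in $S$.

**Theorem 3.4.** *The convex QSPP is APX-hard, even on series-parallel graphs.*

*Proof.* Let $U=\{1,\dots,k\}$. For each $i\in U$, join node $i-1$ to node $i$ by two parallel arcs, with variables $x_i$ and $y_i$. Put $s=0$, $t=k$, $c=0$ and

$$
f(x,y)=\sum_{\{i,j\}\in E}\big[(x_i+x_j)^2+(y_i+y_j)^2\big].
$$

This quadratic form has non-negative coefficients and, as a sum of squares, is positive semidefinite.

The feasible solutions satisfy $y_i=1-x_i$ and correspond bijectively to the sets $S=\{i:x_i=1\}$. An edge contributes $2$ if it is cut by $S$, and $4$ otherwise. A cut of size $\gamma$ thus has cost $f=4|E|-2\gamma$.

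A uniformly random set cuts half of the edges on average, so the maximum cut size satisfies $\gamma^*\ge |E|/2$. Hence $z^*=4|E|-2\gamma^*\le 6\gamma^*$. If $f\le(1+\epsilon/3)z^*$, then

$$
\gamma^*-\gamma=\frac{f-z^*}{2}\le\frac{\epsilon z^*}{6}\le\epsilon\gamma^*.
$$

A $(1+\epsilon/3)$-approximate path therefore yields a $(1-\epsilon)$-approximate cut, which gives a PTAS reduction. □

Stronger hardness is known in the convex case. Carlson, Makarychev and Mosenzon [3] show, by a longer argument, that no constant ratio is achievable for the $\ell_2$-Shortest Path Problem on series-parallel graphs unless P = NP. Squaring the objective of that problem gives a convex QSPP.

## 4. Conclusion

We proved that the AQSPP cannot be approximated unless P = NP by interleaving two paths. One runs through the input graph, and the other counts its nodes. Costs on adjacent arcs control both at once, so a path of cost zero must spell out a Hamiltonian path. The other two hardness results of Rostami et al. follow from short arguments on chains of parallel arcs.

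## References

[1] E. Amaldi, G. Galbiati, and F. Maffioli. On minimum reload cost paths, tours, and flows. *Networks*, 57(3):254–260, 2011.

[2] G. Ausiello, P. Crescenzi, G. Gambosi, V. Kann, A. Marchetti-Spaccamela, and M. Protasi. *Complexity and Approximation*. Springer, 1999.

[3] C. Carlson, Y. Makarychev, and R. Mosenzon. Hardness of approximation for shortest path with vector costs. arXiv:2510.21058, 2025.

[4] D. Eppstein. Nonrepetitive paths and cycles in graphs with application to Sudoku. arXiv:cs/0507053, 2005.

[5] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[7] S. Khanna, R. Motwani, M. Sudan, and U. Vazirani. On syntactic versus computational views of approximability. *SIAM Journal on Computing*, 28(1):164–191, 1998.

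[8] H. Hu and R. Sotirov. Special cases of the quadratic shortest path problem. *Journal of Combinatorial Optimization*, 35(3):754–777, 2018. Theorem numbers refer to arXiv:1611.07682.

[9] T. C. Koopmans and M. Beckmann. Assignment problems and the location of economic activities. *Econometrica*, 25(1):53–76, 1957.

[10] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[11] B. Rostami, A. Chassein, M. Hopf, D. Frey, C. Buchheim, F. Malucelli, and M. Goerigk. The quadratic shortest path problem: complexity, approximability, and solution methods. *European Journal of Operational Research*, 268(2):473–485, 2018.

[12] S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23(3):555–565, 1976.

[13] R. A. Sivakumar and R. Batta. The variance-constrained shortest path problem. *Transportation Science*, 28(4):309–316, 1994.

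[14] S. Szeider. Finding paths in graphs avoiding forbidden transitions. *Discrete Applied Mathematics*, 126(2–3):261–273, 2003.
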